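\documentclass[10pt, conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,url}

\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\lab}{lab}
\DeclareMathOperator{\amp}{amp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Reduced cancellation beyond the Airy function:\\
lower bounds and constructions for $K_\nu$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chevillard and Mezzarobba evaluate the Airy function, which is
essentially the Bessel function $K_{1/3}$, as a quotient $G/F$ of two
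series with nonnegative coefficients. We determine how far this extends
to $K_\nu(x)$, $\nu\ge0$, when $F$ and $G$ may be any finite sums of
components $x^\alpha(\log x)^k f(x^2)$ with $\alpha$ real and $f$ entire.
A cancellation-free quotient exists if and only if $\nu$ is rational and
not an integer. If such a $\nu$ has denominator~$b$, then $F$ needs $b$
components, and $b$ suffice; $m<b$ components save at most about
$\log_2 m$ bits. For integer or irrational~$\nu$, every exact formula
built from such series, arithmetic operations, exponentials and
logarithms amplifies roundoff errors by $\Omega(e^{2x})$, in a
first-order model where arguments of logarithms are rounded. For these
orders we also find, up to an additive~$1$, the exponential type that a
well-conditioned approximate quotient needs to reach relative error
$O(e^{-2\mu x})$. The construction yields $p$ bits of $K_\nu(x)$, for
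$0\le\nu\le1$ and $x\ge1$, with $O(\log(x+p))$ guard bits.
\end{abstract}

A decaying solution of a linear differential equation is often the
difference of two growing series. A typical example is the modified
Bessel function
\begin{equation}\label{eq:K}
  K_\nu(x)=\frac{\pi}{2\sin\pi\nu}\bigl(I_{-\nu}(x)-I_\nu(x)\bigr),
\end{equation}
where
\[
  I_\nu(x)=\sum_{n\ge0}\frac{(x/2)^{2n+\nu}}{n!\,\Gamma(n+\nu+1)},
\]
and a limit is taken when $\nu$ is an integer. As $x\to+\infty$, we have
\cite[\S10.40]{DLMF}
\begin{equation}\label{eq:asy}
  I_{\pm\nu}(x)\sim\frac{e^x}{\sqrt{2\pi x}},\qquad
  K_\nu(x)\sim\sqrt{\frac{\pi}{2x}}\,e^{-x},
\end{equation}
so the subtraction destroys about $2x\log_2e$ bits. Implementations
either raise the working precision~\cite{Johansson} or keep the series
for small arguments~\cite{ZJ}.

Another remedy is to multiply the function by an auxiliary series~$F$,
chosen so that both $F$ and the product~$G$ can be summed accurately.
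This is an old device for the error function~\cite{SZ}. Gawronski,
M\"uller and Reinhard~\cite{GMR} developed it into a method for entire
functions, known as the GMR method. Chevillard and Mezzarobba~\cite{CM}
applied it to
\begin{equation}\label{eq:Ai}
  \Ai(z)=\pi^{-1}\sqrt{z/3}\;K_{1/3}\bigl(\tfrac23z^{3/2}\bigr)
\end{equation}
and removed all cancellation by taking
$F(z)=\Ai(e^{2\pi i/3}z)\Ai(e^{-2\pi i/3}z)$. The coefficients of
their~$G$ form the minimal solution of a three-term recurrence, so
Miller's algorithm computes them. They ask for a class of D-finite
functions to which the method applies systematically, and they suggest
that the minimality may be a general phenomenon.

In this article, we settle both points for the family $K_\nu$. The
answer depends on the arithmetic nature of~$\nu$. Let $b$ be the
denominator of $\nu$ if $\nu\in\Q\setminus\Z$, and let $b=\infty$ if
$\nu$ is an integer or is irrational. We allow all everywhere convergent
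series of Frobenius type, with no condition on their growth or on how
their coefficients are obtained. An auxiliary series with $m<b$
components, in the sense of Sec.~\ref{sec:setting}, can divide the
condition number by about~$m$ and no more
(Theorem~\ref{thm:lower}). With $b$ components, the condition number
drops to~$1$ (Theorem~\ref{thm:positive}). In particular, the auxiliary
series of~\cite{CM} has as few components as possible, and it has no
analogue for $K_0$ or~$K_1$. The construction of~\cite{CM} extends to
every rational $\nu\in(0,1)$, but minimality fails for $b\ge5$
(Prop.~\ref{prop:minimal}).

The obstruction for $b=\infty$ persists when quotients are replaced by
general elementary formulas, in the error model of
Sec.~\ref{sec:formulas} (Theorem~\ref{thm:formula}). It also limits
approximate quotients: to reach relative error $O(e^{-2\mu x})$ with
reduced cancellation, exponential type $\mu$ is necessary, and type
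$\mu+1$ is sufficient (Theorem~\ref{thm:approx}).

The closest earlier works are \cite{GMR,CM}. They treat entire
functions, for which this obstruction does not arise. We know of no
previous lower bound for $K_\nu$ that holds for every choice of
auxiliary series. Impossibility results in a related spirit, for
polynomials in rounded arithmetic, are due to Demmel, Dumitriu and
Holtz~\cite{DDH}. Our lower bounds concern fixed formulas in series at
the origin. They do not apply to quadrature or to algorithms such as
Temme's~\cite{Temme}, and we claim no improvement in the bit complexity
of evaluating~$K_\nu$.

Sec.~\ref{sec:setting} fixes the setting. Sec.~\ref{sec:F} gives the
lower bound for quotients, and Sec.~\ref{sec:G} the matching
construction. General formulas are treated in Sec.~\ref{sec:formulas},
and approximate quotients in Sec.~\ref{sec:approx}. In
Sec.~\ref{sec:algo}, we turn the latter into an algorithm that does not
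depend on the arithmetic nature of~$\nu$.

\section{The GMR method at a singular point}
\label{sec:setting}

Since $K_\nu$ is branched at the origin, we must allow powers and
logarithms. A \emph{component} is a function
\[
  f(x)=x^\alpha(\log x)^k\sum_{n\ge0}c_nx^{2n},\qquad x>0,
\]
where $\alpha\in\R$, $k\in\N$, $c_n\in\CC$, and the power series
converges everywhere. Its \emph{label} is
\[
  \lab f=(\alpha\bmod2,\;k)\in(\R/2\Z)\times\Z .
\]
Labels add under multiplication. A component with $k=0$ is called a
\emph{pure series}. Let $\cS$ be the ring of finite sums of components.
It contains every entire function of $x^{1/q}$, for every integer
$q\ge1$.

The functions $x^\beta(\log x)^k$ form an asymptotic scale at~$0^+$, so
an element $f\in\cS$ determines its coefficients. Hence $f$ is uniquely a
sum of nonzero components with distinct labels. Their number is the
\emph{length} of~$f$.

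\begin{notation}
For $f=\sum c_{\beta,k}\,x^\beta(\log x)^k\in\cS$, we set
$f^\sharp(x)=\sum|c_{\beta,k}|\,x^\beta|\log x|^k$. We call $f$
\emph{nonnegative} if it contains no logarithm and all its coefficients
are nonnegative. We write $\theta=x\,d/dx$.
\end{notation}

The ratio $f^\sharp(x)/|f(x)|$ is the condition number of the
sum~\cite{Higham}. Its binary logarithm counts the bits lost by
cancellation, and it equals~$1$ when $f$ is nonnegative.

From now on, $\nu\ge0$ and $b$ is as in the introduction. We write
\begin{equation}\label{eq:AB}
  K_\nu=A-B
\end{equation}
with two components $A$ and~$B$. For $\nu\notin\Z$, they are the
multiples of $I_{-\nu}$ and $I_\nu$ in~\eqref{eq:K}. For $\nu\in\N$, we
take $B=(-1)^\nu I_\nu\log x$, and then $A$ is a pure series of label
$(\nu,0)$ \cite[Eq.~10.31.1]{DLMF}. The difference
\[
  \delta=\lab B-\lab A
\]
is $(2\nu,0)$ in the first case and $(0,1)$ in the second. In both cases
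\emph{its order in the group of labels is~$b$}. The condition number
of~\eqref{eq:AB} is
\begin{equation}\label{eq:Lambda}
  \Lambda=\frac{|A|+|B|}{K_\nu}\sim
  \begin{cases}
    e^{2x}/|\sin\pi\nu|, & \nu\notin\Z,\\
    (2/\pi)\,e^{2x}\log x, & \nu\in\N.
  \end{cases}
\end{equation}

\section{The auxiliary series $F$}
\label{sec:F}

We first show that a short auxiliary series is almost useless.

\begin{theorem}\label{thm:lower}
Let $F\in\cS$ have length $m$ with $1\le m<b$, and let $G=FK_\nu$. At
every $x>0$ with $G(x)\ne0$, we have
\begin{equation}\label{eq:lower}
  \frac{G^\sharp(x)}{|G(x)|}\ge\frac{\Lambda(x)}{m}-1 .
\end{equation}
If $0<\nu<1$, then for each $m<b$ there is a nonnegative $F$ of
length~$m$ such that $G^\sharp/|G|\le\Lambda/m+1$ for all $x>0$.
\end{theorem}

\begin{IEEEproof}
Fix $x$. Let $F_0$ be a component of $F$ of largest modulus at~$x$. For
$j\in\Z$, let $F_j$ be the component of $F$ of label
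$e_j=\lab F_0+j\delta$, or $0$ if there is none. Put $f_j=|F_j(x)|$, so
that $f_j\le f_0$ and $f_0\ge|F(x)|/m$.

Since $m<b$, any $m+1$ consecutive labels $e_j$ are distinct. A run of
consecutive nonzero $F_j$ therefore has at most $m$ terms. So there are
$i<0<l$ with $F_i=F_l=0$ and $l-i\le m+1$.

The component of $G=AF-BF$ of label $e_j+\lab A$ is $AF_j-BF_{j-1}$.
These labels are distinct for $i<j\le l$. Hence, at the point~$x$,
\begin{align*}
  G^\sharp
  &\ge\sum_{j=i+1}^{0}\bigl(|A|f_j-|B|f_{j-1}\bigr)
     +\sum_{j=1}^{l}\bigl(|B|f_{j-1}-|A|f_j\bigr)\\
  &=(|A|+|B|)f_0
    +(|A|-|B|)\Bigl(\sum_{i<j<0}f_j-\sum_{0<j<l}f_j\Bigr).
\end{align*}
The last two sums have at most $m-1$ terms together, and
$\bigl||A|-|B|\bigr|\le K_\nu$. Thus
$G^\sharp\ge(\Lambda-m+1)K_\nu f_0$. If $\Lambda\ge m-1$, we
obtain~\eqref{eq:lower} from $K_\nu f_0\ge|G|/m$. Otherwise
\eqref{eq:lower} is trivial.

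For $0<\nu<1$, the series $A$ and $B$ are nonnegative. Take
\begin{equation}\label{eq:pair}
  F=\sum_{j=0}^{m-1}A^{m-1-j}B^j,\qquad G=A^m-B^m .
\end{equation}
Then $F$ has length~$m$. Writing $A/B=e^{2u}$ with $u>0$, we have
$\Lambda=\coth u$ and $G^\sharp/G=\coth mu$. The claim follows from
$1/v\le\coth v\le1+1/v$ for $v>0$.
\end{IEEEproof}

Under the change of variable in~\eqref{eq:Ai}, the length of an entire
function $F(z)$ is the number of residue classes modulo~$3$ that occur
among the exponents of its Taylor series. Moreover, $\Lambda$ becomes
the condition number of the Taylor series of~$\Ai$. So an auxiliary
series for $\Ai$ that misses one residue class saves at most $1+o(1)$
bits. All three classes used in~\cite{CM} are needed.

\section{The modified series $G$}
\label{sec:G}

When $m$ reaches $b$, the two terms of $G$ in~\eqref{eq:pair} have the
same label, and they can be subtracted coefficient by coefficient. It
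turns out that no negative coefficient remains.

\begin{theorem}\label{thm:positive}
Let $\nu=a/b$ in lowest terms, with $a\ge1$ and $b\ge2$. Then
$K_\nu=G/F$ with $F,G\in\cS$ nonnegative and $F$ of length~$b$. If
$\nu<1$, one can take the pair~\eqref{eq:pair} with $m=b$, in which $G$
is a pure series.
\end{theorem}

For $\nu=1/3$, this is the pair of~\cite{CM} up to monomial factors.
Positivity is proved there by a saddle point estimate, completed by an
interval computation of $47610$ terms. The proof below needs neither.

Assume $0<a<b$. Put $X=x^2/4$ and $\vartheta=X\,d/dX$, and consider
\begin{align*}
  \cA&=(x/2)^\nu I_{-\nu}(x)
      =\sum_{n\ge0}\frac{X^n}{n!\,\Gamma(n+1-\nu)},\\
  \cB&=(x/2)^\nu I_{\nu}(x)
      =\sum_{n\ge0}\frac{X^{n+\nu}}{n!\,\Gamma(n+1+\nu)}.
\end{align*}
Both satisfy $\vartheta^2y=\nu\vartheta y+Xy$. For any solution~$y$, the
products $M_j=y^{b-j}(\vartheta y)^j$, $0\le j\le b$, therefore satisfy
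\begin{equation}\label{eq:system}
  (\vartheta-j\nu)M_j=(b-j)M_{j+1}+jXM_{j-1},
\end{equation}
where terms with a zero factor are omitted. This is the usual
description of a symmetric power of a second-order equation~\cite{BMW};
see~\cite{BS,MV} for earlier work on powers of Bessel functions.

Let $u_j(n)$ and $v_j(n)$ be the coefficients of $X^n$ in $M_j$ for
$y=\cA$ and $y=\cB$, respectively. Only integer powers of $X$ occur,
because $b\nu=a$. We have $u_j(n)\ge0$ for all~$n$, while $v_j(n)=0$ for
$n<a$ and $v_j(n)>0$ for $n\ge a$. By~\eqref{eq:system}, both arrays
satisfy
\begin{equation}\label{eq:array}
  (n-j\nu)\,w_j(n)=(b-j)\,w_{j+1}(n)+j\,w_{j-1}(n-1).
\end{equation}

\begin{lemma}\label{lem:ratios}
For $n\ge a$, the ratios $r_j(n)=u_j(n)/v_j(n)$ satisfy
\[
  r_0(n)\ge r_1(n)\ge\dots\ge r_b(n),
\]
and $r_0(n)$ is nonincreasing in~$n$.
\end{lemma}

\begin{IEEEproof}
At $n=a$, we have $v_j(a)=\nu^jv_0(a)$ and $a-j\nu=(b-j)\nu$. So
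\eqref{eq:array} gives $\nu u_j(a)\ge u_{j+1}(a)$ for $j<b$, that is,
$r_j(a)\ge r_{j+1}(a)$.

Let $n>a$, and assume the chain of inequalities at $n-1$. Now
$n-j\nu>0$, and we may divide the relation~\eqref{eq:array} for $u$ by
that for~$v$. We obtain $r_b(n)=r_{b-1}(n-1)$ and $r_0(n)=r_1(n)$. For
$0<j<b$, we find that $r_j(n)$ is a convex combination of $r_{j+1}(n)$
and $r_{j-1}(n-1)$.

Suppose that $0<j<b$ and $r_{j+1}(n)\le r_j(n-1)$, as is the case for
$j=b-1$. Then $r_{j+1}(n)\le r_{j-1}(n-1)$ by the hypothesis at $n-1$,
whence
\[
  r_{j+1}(n)\le r_j(n)\le r_{j-1}(n-1).
\]
By descending induction, this holds for all $0<j<b$. It gives the chain
at~$n$, and also $r_0(n)=r_1(n)\le r_0(n-1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:positive}]
First let $\nu<1$. By Lemma~\ref{lem:ratios}, $r_0(n)$ decreases to a
limit~$\ell$. The series $\cB^b$ has nonnegative coefficients and grows
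faster than any polynomial, so $\cA^b/\cB^b\to\ell$ as $X\to+\infty$.
By~\eqref{eq:asy}, $\ell=1$. Hence $u_0(n)\ge v_0(n)$ for all~$n$. Thus
$\cA^b-\cB^b$ is nonnegative, and so is $A^b-B^b$.

For $\nu>1$, let $\omega$ be the fractional part of~$\nu$. The first
case applies to $K_\omega$ and to $K_{\omega-1}=K_{1-\omega}$. The
relation $K_{\sigma+1}=K_{\sigma-1}+(2\sigma/x)K_\sigma$ expresses
$K_\nu$ as a combination of these two functions whose coefficients are
nonnegative polynomials in~$1/x$. Take for $F$ the product of the two
auxiliary series. Then $F$ and $FK_\nu$ are nonnegative. The labels of
each factor fill a coset of the subgroup of order $b$ of $\R/2\Z$, and so
do those of~$F$.
\end{IEEEproof}

Together with \eqref{eq:Lambda} and Theorem~\ref{thm:lower}, this gives
a complete answer for quotients.

\begin{corollary}\label{cor:dichotomy}
For $\nu\ge0$, the following are equivalent:
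(i)~$\nu\in\Q\setminus\Z$;
(ii)~$K_\nu=G/F$ with $F,G\in\cS$ nonnegative;
(iii)~$K_\nu=G/F$ with $F,G\in\cS$ and $G^\sharp=o(e^{2x}|G|)$ as
$x\to+\infty$.
\end{corollary}

We now turn to minimality. Miller's algorithm computes a solution of a
recurrence that is negligible compared with all solutions not
proportional to it~\cite{Wimp}. The next result shows that the
coefficients of $G$ have the \emph{second largest} of $\lceil b/2\rceil$
growth rates. For~$\Ai$, this happens to be the smallest one.

\begin{proposition}\label{prop:minimal}
Let $\nu=a/b\in(0,1)$ in lowest terms, with $b\ge3$, and write
$g=\cA^b-\cB^b=\sum g_nX^n$. Then $n^2g_n/g_{n-1}\to(b-2)^2$. Every linear
recurrence with polynomial coefficients satisfied by $(g_n)$ has, for
each integer $0\le i<b/2$, a solution $(w_n)$, defined for large~$n$,
such that $n^2w_n/w_{n-1}\to(b-2i)^2$.

For $b=3,4$, the sequence $(g_n)$ is the minimal solution of a
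three-term recurrence. For $b\ge5$, it is not minimal for any recurrence
with polynomial coefficients.
\end{proposition}

\begin{IEEEproof}
Define operators by $L_0=1$, $L_1=\vartheta$ and
\[
  L_{j+1}=(\vartheta-j\nu)L_j-j(b-j+1)XL_{j-1}.
\]
By~\eqref{eq:system}, $L_jy^b=b(b-1)\cdots(b-j+1)M_j$ for $j\le b$, and
$L=L_{b+1}$ annihilates every~$y^b$. Hence $Lg=0$. Give weight $1$ to
$\vartheta$ and weight $2$ to~$X$. The part of $L$ of highest weight is
Sylvester's tridiagonal determinant
\[
  \prod_{i=0}^b\bigl(\vartheta-(b-2i)\sqrt X\bigr).
\]
So $L$ induces on coefficient sequences $(w_n)$ a recurrence of order
$\lceil b/2\rceil$. When rewritten for $n!^2w_n$ and divided by
$n^{b+1}$, this recurrence has convergent coefficients. Its
characteristic roots are the numbers $(b-2i)^2$, $0\le i<b/2$.

These roots are nonzero and have distinct moduli. By the theorems of
Poincar\'e and Perron \cite[App.~B]{Wimp}, the ratio of consecutive terms
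of any solution that is not eventually zero tends to a root, and every
root occurs. If $n^2g_n/g_{n-1}\to\kappa^2$ with $\kappa>0$, then
$\log g\sim2\kappa\sqrt X$. Since \eqref{eq:K} and~\eqref{eq:asy} give
$\log g\sim2(b-2)\sqrt X$, we have $\kappa=b-2$.

Now take any recurrence satisfied by $(g_n)$ for large~$n$. After
multiplication by a polynomial in~$n$, it holds for all~$n$ and comes
from an operator $P\in\CC[X][\vartheta]$ with $Pg=0$. As $L$ is monic
in~$\vartheta$, we can write $P=QL+R$ in this ring, with $R$ of order at
most~$b$. Then $Rg=0$.

For $\nu-\frac12\notin\Z$, the differential Galois group of Bessel's
equation over $\CC(x)$ is $\mathrm{SL}_2(\CC)$~\cite{Kolchin}. Being
connected, it is unchanged over the algebraic extension $\CC(x,x^\nu)$.
It acts irreducibly on the space of forms of degree $b$ in $\cA,\cB$,
which has dimension $b+1$. So $R$ annihilates this space, and $R=0$.
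Every solution of the recurrence of $L$ thus satisfies that of $P$ for
large~$n$. The last assertions follow by comparing the roots.
\end{IEEEproof}

\section{Roundoff errors in general formulas}
\label{sec:formulas}

One might hope to escape Theorem~\ref{thm:lower} by combining several
series in a more elaborate way. To rule this out, we use a first-order
error analysis.

A \emph{formula} for $y$ is a finite sequence $g_1,\dots,g_N=y$ of
complex-valued analytic functions on a half-line $x>x_0$. Each $g_i$ has
one of the forms in the left column below, with $j,l<i$. Divisors and
arguments of logarithms must not vanish. The right column gives the same
step with an error~$\varepsilon_i$.
\[
\begin{array}{ll}
  \text{a pure series } f & f+\varepsilon_if^\sharp\\
  g_j\circ g_l,\quad \circ\in\{+,-,\times,/\}\quad
      & (1+\varepsilon_i)(g_j\circ g_l)\\
  \exp g_j & (1+\varepsilon_i)\exp g_j\\
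  \text{a branch of }\log g_j & \log g_j+\varepsilon_i
\end{array}
\]
Constants and powers of $x$ are pure series. So formulas cover all
of~$\cS$, as well as radicals and trigonometric functions of earlier
steps. Nothing is charged for computing the coefficients of a series.
The error of a logarithm is the first-order effect of rounding its
argument; it exceeds that of rounding the result only when
$|\log g_j|<1$.

Let $Y(x,\varepsilon)$ be the output when all steps are perturbed. The
\emph{amplification} of the formula is
\[
  \amp(x)=\frac1{|y(x)|}\sum_{i=1}^N
     \Bigl|\frac{\partial Y}{\partial\varepsilon_i}(x,0)\Bigr| .
\]
It is bounded when the formula uses only nonnegative series, additions,
multiplications and divisions.

Let $\chi:\R\to\R$ be a $\Q$-linear map with $\chi(1)=0$, and let
$\tau\in\R$. For $h$ even and entire, set
\begin{multline}\label{eq:D}
  D\bigl(x^\alpha(\log x)^kh\bigr)\\
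  =x^\alpha\bigl(\chi(\alpha)(\log x)^k+\tau k(\log x)^{k-1}\bigr)h .
\end{multline}
Since $\chi(\alpha)$ depends only on $\alpha\bmod2$, this defines a
$\CC$-linear map on~$\cS$. One checks on components that $D$ is a
derivation and that $D\theta=\theta D$. Such derivations are familiar in
differential Galois theory, as infinitesimal versions of the monodromy
around the origin~\cite{vdPS}. The point here is that roundoff errors can
imitate them.

\begin{theorem}\label{thm:formula}
Let $y\in\cS$ be nonzero for large~$x$, and let $D$ be as
in~\eqref{eq:D}. For every formula for $y$, there is $c>0$ such that
$\amp(x)\ge c\,|Dy(x)/y(x)|$ for all large~$x$.
\end{theorem}

\begin{IEEEproof}
We work in the fraction field of the ring of germs at $+\infty$ of
analytic functions of a real variable. There, the kernel of $\theta$
is~$\CC$. Let $E_0$ be the fraction field of~$\cS$, and let
$E_i=E_{i-1}(g_i)$. These fields are stable under~$\theta$. We extend
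$D$ to each of them so that the commutator $[D,\theta]$, which is a
derivation, stays zero. For $E_0$, we use the quotient rule.

If $g_i$ is algebraic over $E_{i-1}$, every derivation extends uniquely
to~$E_i$. This defines $D$ and forces $[D,\theta]=0$. If $g_i$ is
transcendental over $E_{i-1}$, then it is $\exp g_j$ or $\log g_j$, and
we may choose $Dg_i$ freely. We take $Dg_i=g_iDg_j$ or $Dg_i=Dg_j/g_j$,
respectively. In both cases, $[D,\theta]g_j=0$ implies
$[D,\theta]g_i=0$.

Now let $u$ and $v=e^u$ both lie in~$E_N$. Then
\[
  \theta\Bigl(\frac{Dv}{v}-Du\Bigr)
  =D\Bigl(\frac{\theta v}{v}-\theta u\Bigr)=0,
\]
so $Dv/v-Du$ is constant. At \emph{every} exponential or logarithmic
step, we thus have
\[
  Dg_i=g_iDg_j+\gamma_ig_i\quad\text{or}\quad Dg_i=Dg_j/g_j+\gamma_i,
\]
respectively, with $\gamma_i\in\CC$. For a pure series $f$ of
exponent~$\alpha$, we have $Df=\gamma_i(x)f^\sharp$ with
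$|\gamma_i(x)|\le|\chi(\alpha)|$. At arithmetic steps, $D$ obeys the usual
rules of differentiation, and we put $\gamma_i=0$.

Fix a large~$x$. The numbers $Dg_i(x)$ then satisfy the same recursion as
the derivatives of the perturbed steps at $\varepsilon=0$ in the
direction $(\gamma_i(x))_i$. Therefore
\[
  Dy(x)=\sum_{i=1}^N\gamma_i(x)\,
        \frac{\partial Y}{\partial\varepsilon_i}(x,0).
\]
The $\gamma_i(x)$ are bounded, and the result follows.
\end{IEEEproof}

\begin{corollary}\label{cor:formula}
If $\nu$ is an integer or is irrational, every formula for $K_\nu$ has
amplification $\Omega(e^{2x})$. If $\sigma$ is zero or is real and
irrational, every formula for the incomplete gamma function
$\Gamma(\sigma,x)$ has amplification $\Omega(x^{1-\sigma}e^x)$.
\end{corollary}

\begin{IEEEproof}
For irrational $\nu$, choose $\chi$ with $\chi(\nu)=1$; then
$DK_\nu=-A-B$. For integer $\nu$, choose $\chi=0$ and $\tau=1$; then
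$DK_\nu=\pm I_\nu$. Conclude by~\eqref{eq:asy}.

For irrational $\sigma$, the function
$x^{-\sigma}(\Gamma(\sigma,x)-\Gamma(\sigma))$ is entire. With
$\chi(\sigma)=1$, we get
$D\Gamma(\sigma,x)=\Gamma(\sigma,x)-\Gamma(\sigma)\to-\Gamma(\sigma)$.
Similarly, $\Gamma(0,x)+\log x$ is entire, and $\tau=1$ gives
$D\Gamma(0,x)=-1$. Conclude by $\Gamma(\sigma,x)\sim x^{\sigma-1}e^{-x}$.
\end{IEEEproof}

For irrational $\nu$, the textbook formula~\eqref{eq:K} is thus optimal
among all formulas, up to a constant factor in the amplification.

For $\nu\in\Q\setminus\Z$, every $D$ annihilates $K_\nu$, as
Theorem~\ref{thm:positive} requires. Still, a short formula behaves as if
a rational number of large denominator were irrational.

\begin{proposition}\label{prop:size}
Let $\nu\in\Q\setminus\Z$ have denominator~$b$. Consider a formula for
$K_\nu$ with $k$ nonconstant pure series, $s$ arithmetic operations, and
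no exponential or logarithmic step. If its amplification is $o(e^{2x})$,
then $k(s+3)\ge\log_2b$.

For $0<\nu<1$, bounded amplification is achieved with $k=3$ and
$s=O(\log b)$.
\end{proposition}

\begin{IEEEproof}
Let $f_1,\dots,f_k$ be the series, with exponents
$\alpha_1,\dots,\alpha_k$. The formula evaluates a rational function
$P/Q$ at $f=(f_1,\dots,f_k)$, where $P$ and $Q$ have degree at most
$d=2^s$, and $Q(f)\ne0$. Thus
\begin{equation}\label{eq:identity}
  P(f)-Q(f)A+Q(f)B=0 .
\end{equation}
Suppose that $b>(6d)^k$. By Dirichlet's pigeonhole argument, there are an
integer $1\le q\le(6d)^k$ and reals $\xi_i\equiv q\alpha_i/2\pmod 1$ with
$|\xi_i|<1/(6d)$. Any three points of $\R/\Z$ lie on an arc of
length~$2/3$. So we can choose $\xi_A\equiv-q\nu/2$ and
$\xi_B\equiv q\nu/2$ such that $0,\xi_A,\xi_B$ lie in an interval of
length~$2/3$. Since $q<b$, we have $\xi_A\ne\xi_B$.

Expand~\eqref{eq:identity} into monomials, and weight them additively by
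giving $f_i,A,B$ the weights $\xi_i,\xi_A,\xi_B$. Any two weights differ
by less than $2/3+2d/(6d)=1$. Monomials with the same label have weights
congruent modulo~$1$, hence equal. The monomials with a given label sum
to zero. So \eqref{eq:identity} remains true when each monomial is
multiplied by its weight. Dividing by $Q(f)$, we obtain
\[
  \sum_{i=1}^k\xi_if_i\,\partial_i(P/Q)(f)
  =(\xi_A-\xi_B)A+\xi_BK_\nu .
\]
The left side has modulus at most $K_\nu\amp$, so $\amp=\Omega(e^{2x})$.
This contradiction shows that $b\le(6d)^k\le2^{k(s+3)}$.

For the last claim, use the three nonnegative series $A$, $B$ and
$A^b-B^b$. The sums $S_m=\sum_{j<m}A^{m-1-j}B^j$ satisfy
$S_{2m}=(A^m+B^m)S_m$ and $S_{m+1}=AS_m+B^m$. Binary powering therefore
gives $F=S_b$ in $O(\log b)$ additions and multiplications.
\end{IEEEproof}

\section{Approximate quotients}
\label{sec:approx}

An algorithm does not need an exact identity. We now ask how well a
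quotient with reduced cancellation can approximate $K_\nu$ when
$b=\infty$. The resource is the exponential type $\lambda$ of the series,
which governs how many terms must be summed at a large~$x$.

Our construction uses the classical cross-product (cf.\
\cite[\S10.6(iii)]{DLMF})
\[
  C_\lambda(x)=K_\nu(x)I_\nu(\lambda x)-I_\nu(x)K_\nu(\lambda x).
\]

\begin{lemma}\label{lem:cross}
For $\nu\ge0$ and $\lambda>1$, the function $C_\lambda$ is an entire
function of $x^2$ with positive coefficients. Its constant term is
$\sinh(\nu\log\lambda)/\nu$, or $\log\lambda$ if $\nu=0$.
\end{lemma}

\begin{IEEEproof}
Fix $x$ and let $u(s)=C_{e^s}(x)$. Bessel's equation and the Wronskian
relation $x(K_\nu I_\nu'-I_\nu K_\nu')=1$ give
\[
  u(s)=s+\int_0^s(s-r)(\nu^2+x^2e^{2r})\,u(r)\,dr .
\]
Picard iteration converges locally uniformly in $x\in\CC$. For $s>0$, its
$n$th correction is a polynomial of degree $n$ in $x^2$ with nonnegative
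coefficients. At $x=0$, the equation reduces to $u''=\nu^2u$.
\end{IEEEproof}

\begin{theorem}\label{thm:approx}
(i)~Let $\nu\ge0$ and $\lambda>1$. The nonnegative pure series
$F(x)=I_\nu(\lambda x)$ and $G=C_\lambda$ are $O(e^{\lambda x})$, and
\[
  1-\frac{G}{FK_\nu}\sim e^{-2(\lambda-1)x},\qquad x\to+\infty .
\]

(ii)~Let $\nu$ be an integer or be irrational. Let $F,G\in\cS$ be
nonzero, with $F^\sharp,G^\sharp=O(e^{\lambda x})$ and
$G^\sharp=o(e^{2x}|G|)$. Then there is no $\eta>0$ such that
\begin{equation}\label{eq:toogood}
  1-\frac{G}{FK_\nu}=O\bigl(e^{-(2\lambda+\eta)x}\bigr).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $\varphi=K_\nu/I_\nu$. In~(i), the relative error equals
$\varphi(\lambda x)/\varphi(x)$. So (i) follows from
Lemma~\ref{lem:cross} and~\eqref{eq:asy}.

For (ii), assume~\eqref{eq:toogood} and let $\rho=FK_\nu-G$. On the
positive axis, $\rho(x)=O(e^{-(\lambda+1+\eta)x})$. Continue $\rho$
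analytically to $0\le\arg z\le\pi$. As $z\to\infty$ in this region, every
$f\in\cS$ is $O(f^\sharp(|z|))$, and $K_\nu(z)=O(e^{|z|})$
\cite[Eq.~10.40.2]{DLMF}. Hence $\rho(z)=O(e^{(\lambda+1)|z|})$.

For a large enough integer $n$, the function
\[
  \psi(z)=z^n\rho(z)\,e^{(\lambda+1+\eta/2)z}
\]
is holomorphic and of exponential type in the upper half-plane, and
continuous on its closure. It is $O(e^{-\eta|z|/4})$ on both halves of the
real axis. Now a nonzero function of exponential type in the half-plane,
continuous up to the real axis and bounded on it, satisfies
$\int_\R\log|\psi(r)|\,(1+r^2)^{-1}dr>-\infty$ \cite[Chap.~III]{Koosis}.
So $\psi=0$, as in Carlson's theorem. Then $G=FK_\nu$, which contradicts
Corollary~\ref{cor:dichotomy}.
\end{IEEEproof}

\section{An algorithm for all orders in $[0,1]$}
\label{sec:algo}

Theorem~\ref{thm:approx} suggests letting $\lambda$ grow with the
precision. It is simpler to keep $\lambda=2$ and iterate. Write
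$C=C_2=\sum c_nx^{2n}$ and $x_k=2^kx$. Since
$C(x)=I_\nu(x)I_\nu(2x)(\varphi(x)-\varphi(2x))$, a telescoping sum gives
\begin{equation}\label{eq:telescope}
  I_\nu(x)\sum_{k=0}^{M-1}\frac{C(x_k)}{I_\nu(x_k)I_\nu(x_{k+1})}
  =K_\nu(x)\Bigl(1-\frac{\varphi(x_M)}{\varphi(x)}\Bigr).
\end{equation}
The left side involves two fixed nonnegative series and no subtraction.
It remains to compute the~$c_n$. Set
\[
  h_n=2n(2n+1)\frac{c_n}{c_{n-1}},\qquad
  \beta_n=\frac{n^2-\nu^2}{n^2-1/4}.
\]

\begin{lemma}\label{lem:rec}
Let $0\le\nu\le1$. Then $0<h_n\le2$ for $n\ge1$, and
\begin{equation}\label{eq:h}
  h_{n-1}=\frac{9}{10-\beta_nh_n},\qquad n\ge2 .
\end{equation}
For $n\ge2$, the map $h\mapsto9/(10-\beta_nh)$ sends $[0,2]$ into
$[0.9,1.15]$, with Lipschitz constant less than~$1/6$.
\end{lemma}

\begin{IEEEproof}
The function $C$ is a linear combination of products $P=uv$, where
$\theta^2u=(\nu^2+x^2)u$ and $\theta^2v=(\nu^2+4x^2)v$. With
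$T=u\,\theta v-v\,\theta u$, differentiation gives $\theta T=3x^2P$ and
\[
  \theta^3P-4\nu^2\theta P-10x^2(\theta+1)P=-3x^2T .
\]
Applying $\theta-2$ turns the right side into $-9x^4P$. For $n\ge2$, the
coefficient of $x^{2n}$ in the resulting equation for $C$ reads
\begin{multline*}
  16n(n-1)(n^2-\nu^2)c_n\\
  -20(n-1)(2n-1)c_{n-1}+9c_{n-2}=0 .
\end{multline*}
Dividing by $(2n-2)(2n-1)c_{n-1}$, we get $\beta_nh_n-10+9/h_{n-1}=0$,
which is~\eqref{eq:h}.

For $n\ge2$, we have $4/5\le\beta_n\le16/15$, and the claims about the map
follow. Finally, if $h_{n-1}>2$, then $h_n=(10-9/h_{n-1})/\beta_n>5$, and
all later ratios exceed $5$ too. Then $c_n=\Omega(5^n/(2n+1)!)$ and
$C(x)=\Omega(e^{\sqrt5x}/x)$. This contradicts
$C(x)\le K_\nu(x)I_\nu(2x)=O(e^x)$.
\end{IEEEproof}

The limit of~\eqref{eq:h} has the fixed points $1$ and~$9$, and the bound
$h_n\le2$ selects the smaller one. For every $\nu\in[0,1]$, we thus
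recover the situation of~\cite{CM}: a minimal solution of a three-term
recurrence whose characteristic roots have ratio~$9$. We compute it by
Miller's method, in Gautschi's ratio form~\cite{Gautschi}.

Given $x\ge1$ and an integer precision $p\ge1$, proceed as follows. Here
$t_0$ is a sufficiently large absolute constant.
\begin{enumerate}
\item Set $M=\lceil\log_2(1+(p+2)/x)\rceil$ and
  $N=\lceil x_M\rceil+p+6$. Use the working precision
  $t=p+\lceil\log_2N\rceil+t_0$.
\item Run~\eqref{eq:h} backwards, starting from the value $1$ at
  index~$N+t$.
\item Compute $c_n=c_{n-1}h_n/(2n(2n+1))$ for $1\le n\le N$.
\item Return the left side of~\eqref{eq:telescope}, keeping in each series
  the terms of index at most~$N$.
\end{enumerate}

\begin{theorem}\label{thm:algo}
Let $0\le\nu\le1$ and $x\ge1$. Assume an unbounded exponent range, and
that $\nu$, $x$, $c_0$, $2^\nu$ and $(x/2)^\nu/\Gamma(1+\nu)$ are given
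to $t$ bits. Then the algorithm returns $K_\nu(x)$ with relative error at
most~$2^{-p}$. It performs $O\bigl((x+p)\log(2+p/x)\bigr)$ arithmetic
operations at precision $p+\log_2(x+p)+O(1)$. The implied constants are
absolute.
\end{theorem}

\begin{IEEEproof}
We have $x+p+2\le x_M<2(x+p+2)$. So $N=O(x+p)$, and the algorithm takes
$O(MN)$ operations, as claimed. There are three sources of error.

The first is the last factor of~\eqref{eq:telescope}. The function
$I_\nu$ increases. The function $e^xK_\nu(x)$ decreases, because
$K_\nu(x)=\int_0^\infty e^{-x\cosh r}\cosh\nu r\,dr$. Hence
\[
  \varphi(x_M)/\varphi(x)\le e^{x-x_M}\le2^{-p-2}.
\]

The second is the truncation of the series. In each of them, the ratio of
the term of index $n$ to the previous one is at most $x_M^2/(2n^2)$;
for~$C$, this uses $h_n\le2$. The ratio is thus at most $1/2$ for
$n\ge x_M$, and truncation causes a relative error of at most $2^{-p-6}$
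in each series. Each positive summand of the result involves four series
values. So the result changes by a relative amount less than~$2^{-p-2}$.

The third is roundoff. One step of~\eqref{eq:h} on $[0,2]$ commits an
absolute error $O(2^{-t})$. By Lemma~\ref{lem:rec}, the computed values
stay in $[0,2]$, and earlier errors shrink by a factor of at least $6$ at
each step. For $n\le N$, the absolute error on $h_n$ is therefore at most
$6^{-t}+O(2^{-t})$. As $h_n\ge0.9$, the relative error is $O(2^{-t})$.
Each term of each series is then a product or quotient of $O(N)$ positive
factors known to that accuracy. All remaining sums have $O(N)$ positive
terms, since $M\le N$. The total relative error due to roundoff is
$O(N2^{-t})$ \cite[Chap.~3]{Higham}, which is less than $2^{-p-2}$ when
$t_0$ is large enough.

We conclude by $(1+2^{-p-2})^3-1\le2^{-p}$.
\end{IEEEproof}

\section{Outlook: How much room is left?}

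For functions that are singular at the origin, behaviour at infinity does
not decide whether the GMR method applies. All the $K_\nu$ have the same
leading asymptotics~\eqref{eq:asy}, yet Corollary~\ref{cor:dichotomy}
separates them. By Theorem~\ref{thm:formula}, a procedure that produces
exact cancellation-free formulas can succeed on $y\in\cS$ only if $Dy/y$
is bounded at $+\infty$ for every derivation~\eqref{eq:D}. Several points
remain open.

(i)~\emph{The exact type.} For $b=\infty$, Theorem~\ref{thm:approx} places
the type needed for relative error $O(e^{-2\mu x})$ between $\mu$
and~$\mu+1$. We do not know its exact value.

(ii)~\emph{The size of formulas.} For rational $\nu\in(0,1)$,
Prop.~\ref{prop:size} shows that $\Theta(\log b)$ arithmetic operations
are necessary and sufficient with any fixed number $k\ge3$ of series.
With unrestricted~$k$, it gives only $\Omega(\sqrt{\log b})$.

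(iii)~\emph{Other primitives.} Theorem~\ref{thm:formula} does not cover a
primitive that returns $\log(1+u)$ with small relative error for
small~$u$, nor series in other variables such as $\log x$.

(iv)~\emph{Practice.} We have not implemented the algorithm of
Sec.~\ref{sec:algo}. When $p$ and $x$ are comparable, it evaluates a
bounded number of series, like the algorithm of~\cite{CM}. Timings would
be needed to find where it is faster than raising the precision
in~\eqref{eq:K}.

\end{document}
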